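# Determining global identifiability of additively coupled learning machines from two spare submodels

Claude

*Autonomous unpublished manuscript*

**Keywords:** Identifiability; Parameter learning machine; Partial derivative matrix; Generalized constraint model; Secant variety

**Abstract.** This paper studies when the rank of a *partial derivative matrix* (*PDM*) decides global identifiability. We consider *Multiple-input Multiple-output* (*MIMO*) machines that are sums of real-analytic submodels, which may all be different. First, suppose that the ranks of the submodels still add up after any two submodels are duplicated. We prove that, at almost every parameter, every analytic additive representation of no greater total rank merely regroups pieces of the given submodels. Indecomposable submodels are therefore determined up to order and offsets, and the offsets vanish when the submodels have free amplitudes. Second, we apply this criterion to mixtures of different analytic families. Third, we show that the number two is optimal. One of our examples contradicts the general form of a theorem of Massarenti and Mella on secant varieties. One duplicate does suffice for submodels that have free amplitudes and contain no plane through a generic point.

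## 1. Introduction

A model of a real system is often assembled from parts. Some parts express physical knowledge, and others are fitted to data. *Generalized constraint* (*GC*) models [1,2] are of this kind. With additive coupling they take the form

$$f(x,\theta)=f_1(x,\theta_1)+\cdots+f_h(x,\theta_h),\qquad h\ge 2. \tag{1}$$

Networks with one hidden layer, finite mixtures and tensor decompositions have the same form. The parameters of a part can be interpreted only if the whole machine determines that part.

Ran and Hu [1, Theorem 1] state that a MIMO model whose equivalence classes are smooth manifolds is globally identifiable exactly when its PDM has symbolic full column rank. Their proof joins equivalent parameters by a curve, so it needs *connected* classes. The model $(x\cos\theta,\,x\sin\theta)$ shows that this cannot be omitted. Connectedness excludes in advance the isolated alternative solutions that separate global from local identifiability.

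For analytic machines of the form (1), we control these solutions by testing the rank of a slightly larger machine. The conclusions hold at almost every parameter. Such a restriction is needed, since two copies of one neuron can trade amplitude. The contributions are as follows:

1. A rank condition with two spare submodels forces every competing analytic additive representation of no greater total rank to be a regrouping (Theorem 1). The submodels need not be equal, polynomial, free of redundancy, or equipped with amplitudes.
2. For copies of one indecomposable submodel with a free amplitude, generic global identifiability is equivalent to maximal rank for all but at most two values of $h$ (Corollary 1). A criterion for mixtures also follows (Corollary 2).
3. With one spare submodel and free amplitudes, ambiguity can arise only from linear spaces inside the submodels (Theorem 2). It does arise, and Theorem 1 fails with one spare for every $h\ge2$ (Theorem 3).

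Section 2 gives the definitions and reviews earlier criteria. Sections 3 and 4 treat deterministic and stochastic models. Section 5 determines the number of spares, and Section 6 concludes.

## 2. Models and definitions

Let $V$ be the space of functions from an input set, finite or infinite, to $\mathbb R^m$. A *coordinate* of $V$ is one output at one input. A map into $V$ is *analytic* if all its coordinates are real-analytic. Its *rank* is the largest rank of its differential. On a connected domain this rank is attained almost everywhere (a.e.).

A *submodel* is an analytic map $f_i:\Theta_i\to V$ of rank $r_i\ge1$, where $\Theta_i\subseteq\mathbb R^{k_i}$ is open and connected. Let $T_i(\theta_i)\subseteq V$ be the span of the columns of its PDM, and put $r=\sum_i r_i$. We suppress the input $x$ and write $\theta'\sim\theta$ if $f(\theta')=f(\theta)$.

**Definition 1.** The machine (1) is *generically globally identifiable* if, for a.e. $\theta$ and every $\theta'\sim\theta$, the functions $f_i(\theta_i')$ are a permutation of the functions $f_i(\theta_i)$.

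Thus coupling creates no ambiguity beyond order and the ambiguities of the separate submodels.

**Definition 2.** *Condition* $(R_c)$ holds if, for every set $I$ of $c$ indices, the enlarged machine

$$\sum_{i=1}^h f_i(\theta_i)+\sum_{a\in I}f_a(\tilde\theta_a)$$

has rank $r+\sum_{a\in I}r_a$. Equivalently, its $h+c$ tangent spaces are linearly independent a.e.

When $r_i=k_i$, condition $(R_0)$ says that the PDM has symbolic full column rank. Each rank in $(R_c)$ is certified by one nonzero minor, at one parameter point and finitely many inputs.

**Definition 3.** A submodel is *scalable* if $f_i(\theta_i)\in T_i(\theta_i)$ for all $\theta_i$, as happens when it has a free amplitude. It is *decomposable* if $f_i=z_1+z_2$ on some nonempty connected open set, where $z_1,z_2$ are analytic maps of positive ranks whose sum is $r_i$. Otherwise it is *indecomposable*.

Near a point of maximal rank, take $r_i$ independent coordinates of $f_i$ as new variables $t_i$. By the constant rank theorem, $f_i(\theta_i)=X_i(t_i)$, where $X_i$ is an injective analytic immersion of a cube in $\mathbb R^{r_i}$. We call such a parameterization a *reduced chart*. Applying the same theorem to $z_1$ and $z_2$, a decomposable submodel has a reduced chart of the form $z_1(a)+z_2(b)$.

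The closest earlier results concern $h$ copies of the cone over one complex projective variety, of dimension $s$. They rest on the theory of contact loci [3,4]. Table 1 compares their hypotheses with ours.

**Table 1.** Rank criteria for global identifiability.

| Source | Models | Spares | Further hypotheses |
|---|---|---|---|
| Ran–Hu [1] | differentiable | 0 | connected smooth equivalence classes |
| Ballico–Bernardi–Chiantini [5] | one algebraic cone | $s-1$ | not covered by lines; proper secant variety |
| Casarotti–Mella [6] | one algebraic cone | 1 | smooth variety; $h\ge 2s$ |
| Massarenti–Mella [7] | one algebraic cone | 1 | nondegenerate Gauss map (but see Theorem 3) |
| Theorem 1 | different analytic submodels | 2 | none, for uniqueness up to regrouping |
| Theorem 2 | different scalable analytic submodels | 1 | no plane through a generic point |

## 3. Identifiability criterion for deterministic models

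Manifolds with two additive parameterizations go back to Lie and Wirtinger; see [8]. The simplest examples arise by regrouping summands, an obstruction noted in [7, Proposition 2.11]. Under $(R_2)$ there are no others.

**Theorem 1.** *Suppose that the analytic machine (1) satisfies $(R_2)$.*

*(a) Let $g(\eta)=\sum_{j=1}^l g_j(\eta_j)$ be any sum of submodels with $\sum_j\operatorname{rank}g_j\le r$. For a.e. $\theta^0$ and every $\eta^0$ with $g(\eta^0)=f(\theta^0)$, there are analytic maps $\eta(\theta)$ and $z_{ij}(\theta_i)$ near $\theta^0$ such that $\eta(\theta^0)=\eta^0$ and*

$$f_i(\theta_i)=\sum_j z_{ij}(\theta_i),\qquad g_j(\eta_j(\theta))=\sum_i z_{ij}(\theta_i). \tag{2}$$

*Moreover, $r_i=\sum_j\operatorname{rank}z_{ij}$ and $\operatorname{rank}g_j=\sum_i\operatorname{rank}z_{ij}$.*

*(b) If $g=f$ and all submodels are indecomposable, there are a permutation $\pi$ and offsets $c_i\in V$ such that $f_{\pi(i)}(\eta_{\pi(i)}(\theta))=f_i(\theta_i)+c_i$ for all $\theta$ near $\theta^0$. If the submodels are also scalable, the offsets vanish and the machine is generically globally identifiable.*

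We need three lemmas. A *double representation* is an identity between reduced charts $X_i$ of $f_i$ and $Y_j$ of $g_j$,

$$S(t):=\sum_i X_i(t_i)=\sum_j Y_j(\chi_j(t)),\qquad t\in U, \tag{3}$$

where $U\subseteq\mathbb R^r$ is an open cube and $\chi$ is an analytic diffeomorphism onto an open subset of $\mathbb R^r$.

**Lemma 1.** *Assume $(R_0)$ and $\sum_j\operatorname{rank}g_j\le r$. There are countably many double representations with the following property. For a.e. $\theta$, every solution of $g(\eta)=f(\theta)$ corresponds to a pair $(t,\chi(t))$ in one of them.*

**Proof.** Choose $r$ coordinates $\varpi:V\to\mathbb R^r$ such that $\varpi f$ is a submersion a.e. Preimages of null sets under $\varpi f$ are then null. By Sard's theorem, for a.e. $\theta$ the point $\varpi f(\theta)$ is a regular value of $\varpi g$. At every solution $\eta$, each $g_j$ therefore has maximal rank, and these ranks sum to $r$.

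Cover the regular points of $\varpi f$ and $\varpi g$ by countably many products of reduced charts on which these maps induce diffeomorphisms. On each, the machine becomes an analytic $V$-valued function of the coordinates $\varpi$.

Take one such function for $f$, one for $g$, and a connected component of the intersection of their domains. The two functions agree either identically or on a null set. Discard these countably many null sets. Each remaining component gives an identity (3), and we cover its domain by countably many cubes. □

In particular, we may discard null sets of $t$, or of $\chi(t)$, in each double representation.

Write $T(t)=\operatorname{im}dS(t)=\bigoplus_iT_i(t_i)$. Let $P_i$ be the projection of $\mathbb R^r$ onto the block $t_i$. Let $Q_j(t)$ be the projection onto the block $\chi_j$, transported by $d\chi(t)$, so that $d(Y_j\circ\chi_j)=dS\,Q_j$.

In the next two lemmas the base point is $t=0$. We retain only finitely many coordinates of $V$, enough to keep $S$ an immersion. This does not change $P_i$ or $Q_j$. Call a complex $r\times r$ matrix $\Lambda$ *persistent* if, for every $d$, there is a complex analytic vector field $u$ with

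$$u(t)=\Lambda t+O(|t|^2),\qquad dS(t)u(t)\in T(0)\otimes\mathbb C+O(|t|^d). \tag{4}$$

**Lemma 2.** *Put $P=P_i$ and $Q=Q_j(0)$. Let $W\subseteq\mathbb R^r$ be a subspace invariant under $P$ and $Q$. If every persistent matrix vanishes on $W$, then $PQ=QP$ on $W$.*

The proof uses several copies of the machine, in the spirit of Lieb's doubling argument [9]. Constraining the linear parts of maps through their invariants recalls Ziglin's method [10]. Approximate infinitesimal symmetries were used for a different decomposition problem in [11].

**Proof.** (1) *Six copies.* Consider

$$\Sigma(t^0,\dots,t^5)=S(t^0)+\cdots+S(t^5).$$

Cyclically permuting the six blocks $t_i^\alpha$, with the other blocks fixed, preserves $\Sigma$. By (3), so does the same operation on block $j$ in the coordinates $\chi$. Both maps fix the origin. If $Z$ is the cyclic shift of $\mathbb C^6$, their linear parts are

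$$A=P\otimes Z+(1-P)\otimes 1,\qquad B=Q\otimes Z+(1-Q)\otimes 1 .$$

Let $G\subseteq GL_{6r}(\mathbb C)$ be the Zariski closure of the group generated by $A$ and $B$, and let $\mathfrak g$ be its Lie algebra. We claim that the $r\times r$ block $L_{00}$ of each $L\in\mathfrak g$ is persistent.

Let $J_d$ be the group of $d$-jets of invertible holomorphic maps that fix the origin and preserve $\Sigma$ through order $d$. It is a linear algebraic group, and taking the linear part is a homomorphism of algebraic groups. In characteristic zero, such a homomorphism has closed image and maps the Lie algebra onto that of the image [12]. The image contains $A$ and $B$, and hence $G$.

So $L$ is the linear part of a polynomial vector field $\xi$, vanishing at the origin, such that $\sum_\alpha dS(t^\alpha)\xi^\alpha$ vanishes through order $d$. Setting $t^1=\dots=t^5=0$ and $u=\xi^0$ gives (4) with $\Lambda=L_{00}$.

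Thus $L_{00}W=0$ for all $L\in\mathfrak g$. Restrict all operators to $W\otimes\mathbb C^6$. By the same facts about homomorphisms, we may now assume $L_{00}=0$ for all $L\in\mathfrak g$.

(2) *Commutators have finite order.* The group $G$ commutes with $1\otimes Z$. Each $L\in\mathfrak g$ therefore splits into blocks $L_\zeta$ indexed by the sixth roots of unity, and $L_{00}=\frac16\sum_\zeta L_\zeta$. The corresponding blocks of $A$ and $B$ are

$$A_\zeta=\zeta P+1-P,\qquad B_\zeta=\zeta Q+1-Q .$$

Since $A^kLA^{-k}\in\mathfrak g$, we get $\sum_\zeta\zeta^kPL_\zeta(1-P)=0$ for every integer $k$. Hence $PL_\zeta(1-P)=0$ for each $\zeta$. Similarly $(1-P)L_\zeta P=0$.

So $L$ commutes with $A$, and in the same way with $B$. The identity component of $G$ is therefore central, and it has finite index. By Schur's theorem, a group whose center has finite index has a finite commutator subgroup [13]. Consequently each

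$$\kappa_\zeta=A_\zeta B_\zeta A_\zeta^{-1}B_\zeta^{-1}$$

has finite order.

(3) *Arithmetic.* Put $D=PQ-QP$. Then $DP=(1-P)D$ and $DQ=(1-Q)D$, so $A_\zeta^{-1}D=\zeta^{-1}DA_\zeta$ and $B_\zeta^{-1}D=\zeta^{-1}DB_\zeta$. Also,

$$\kappa_\zeta-1=(\zeta-1)^2DA_\zeta^{-1}B_\zeta^{-1},\qquad \kappa_\zeta^{-1}-1=-(\zeta-1)^2DB_\zeta^{-1}A_\zeta^{-1}.$$

Multiplying these equations gives

$$2-\kappa_\zeta-\kappa_\zeta^{-1}=-|\zeta-1|^4D^2. \tag{5}$$

The eigenvalues of the left side are $2-\omega-\omega^{-1}$, with $\omega$ a root of unity. They are algebraic integers whose conjugates all lie in $[0,4]$.

Let $\nu$ be an eigenvalue of $-D^2$. For a primitive sixth root $\zeta$ we have $|\zeta-1|=1$, so $\nu$ is an algebraic integer. Taking $\zeta=-1$ shows that all conjugates of $\nu$ lie in $[0,1/4]$. Their product is an integer, so $\nu=0$.

By (5), every eigenvalue of $\kappa_{-1}$ is now $1$. Since $\kappa_{-1}$ has finite order, it is the identity. Hence $D=0$. □

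**Lemma 3.** *Let $I$ be a set of indices and $P_I=\sum_{a\in I}P_a$. Suppose that*

$$M(t)=\big[\,dX_a(t_a)\ (a\in I),\ \ dS(0)\,\big]$$

*has full column rank for some $t\in U$. Then there are an integer $e$ and a dense set of $v\in\operatorname{im}P_I$ such that*

$$dS(t)u(t)\in T(0)\otimes\mathbb C+O(|t|^{e+2})\quad\Longrightarrow\quad P_Iu(\tau v)=O(\tau^2).$$

**Proof.** Take a maximal minor of $M$ that is not identically zero, and let $e$ be its order at $0$. Take $v$ outside the zeros of its leading form. At $t=\tau v$ the blocks outside $I$ have not moved. The hypothesis therefore reads $M(\tau v)\,(P_Iu,\,w)=O(\tau^{e+2})$ for some $w(\tau)$. Cramer's rule gives the claim. □

**Proof of Theorem 1.** (a) By Lemma 1, consider one double representation. By $(R_2)$, almost every base point satisfies the hypothesis of Lemma 3 for all two-element sets $I$, once enough coordinates are retained.

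Let $\Lambda$ be persistent at such a point. Lemma 3 gives $P_I\Lambda P_I=0$ for all these $I$, so $\Lambda=0$. By Lemma 2 with $W=\mathbb R^r$, every $P_i$ commutes with every $Q_j$ there. By continuity they commute throughout $U$.

Return to $V$-valued maps and put $y_j=Y_j\circ\chi_j$. Let $u\in\operatorname{im}P_i$ and $w\in\operatorname{im}P_c$ be constant vectors, with $c\ne i$. Then

$$\partial_uy_j=dS\,P_iQ_ju\in T_i(t_i).$$

This space does not depend on $t_c$, so $\partial_w\partial_uy_j\in T_i$. By symmetry the same vector lies in $T_c$, and hence it is zero.

Thus $y_j=\sum_iz_{ij}(t_i)$ on the cube $U$, with $dz_{ij}=dS\,Q_jP_i$. The differences $\sum_jz_{ij}-X_i$ are constants with sum zero. Subtracting them from the $z_{i1}$ gives (2), where $\eta(\theta)$ is obtained from $\chi$ by a local section through $\eta^0$. The maps $Q_jP_i$ are projections with sums $P_i$ and $Q_j$. Taking traces gives the rank identities.

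(b) By indecomposability, for each $i$ exactly one $z_{ij}$ is nonconstant. Each $j$ occurs, because $r_j\ge1$. This defines $\pi$ and the offsets.

The two submodels matched by $\pi$ have the same tangent space. If they are scalable, it follows that $c_i\in T_i(\theta_i)$ for all $\theta_i$ in an open set. Two generic such spaces meet only in $0$, by $(R_2)$. Hence $c_i=0$. □

Define the *capacity* $H\le\infty$ of a submodel $\varphi$ as the supremum of those $h$ for which $h$ copies of $\varphi$ have total rank $h\operatorname{rank}\varphi$.

**Corollary 1.** *Consider $h$ copies of a scalable submodel $\varphi$ of capacity $H$. If $h>H$, the machine is not generically globally identifiable. If $2\le h\le H-2$, it is generically globally identifiable if and only if $\varphi$ is indecomposable.*

**Proof.** If $h>H$, the sum has fibers of positive dimension near generic points of reduced charts. These contain infinitely many lists of summands.

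In the second range, sufficiency is Theorem 1(b). For necessity, suppose that $\varphi$ has a reduced chart $z_1(a)+z_2(b)$, and place all copies in it. Exchanging $b_1$ and $b_2$ preserves the sum and changes the set of summands on an open set of parameters. □

Indecomposability often follows from a second rank computation. For an immersion $S$ with tangent spaces $T(t)$, define the *Gauss kernel*

$$K(t)=\{dS(t)u:\ d^2S(t)(u,w)\in T(t)\text{ for all }w\}. \tag{6}$$

It is the kernel of the differential of the Gauss map $t\mapsto T(t)$, and it does not depend on the chart. A section of $T$ takes values in $K$ exactly when its first derivatives lie in $T$. Differentiation along $K$ maps sections of $T$ into $T$.

**Lemma 4.** *A scalable submodel $\varphi$ whose Gauss kernel has dimension one a.e. is indecomposable.*

**Proof.** Suppose that $\varphi=z_1(a)+z_2(b)$, with tangent space $T=T_1(a)\oplus T_2(b)$. Write $\varphi=e_1+e_2$ with $e_i\in T_i$. Then $\partial_be_1\in T_1$ and $\partial_ae_1=\partial_a\varphi-\partial_ae_2\in T$. Hence $e_1\in K$, and likewise $e_2\in K$.

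If $e_1$ vanished on an open set, then $\varphi\in T_2(b)$ there. This would give $\partial_a\varphi\in T_2(b)$, which is false. The same applies to $e_2$. So $\dim K\ge2$ on an open set. □

**Example 1.** Consider the network $\sum_ia_i\sigma(x,w_i)$, with $a_i\in\mathbb R^m$ and $m\ge2$. Let $\sigma$ be analytic in $w$, with the functions $\sigma(\cdot,w)$ not all proportional. The tangent space of a neuron is

$$T=\mathbb R^m\otimes\sigma+a\otimes\operatorname{span}(\partial\sigma).$$

Suppose that $b\otimes\sigma+a\otimes\partial_\omega\sigma\in K$ at a generic point. Differentiating in $a$ forces $\partial_\omega\sigma\in\mathbb R\sigma$, so the vector equals some $b'\otimes\sigma$. Differentiating in $w$ then forces $b'\in\mathbb Ra$. Thus $\dim K=1$.

For any such activation and any input set, the network is therefore generically globally identifiable whenever the ranks of $h+2$ neurons add up.

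**Example 2.** Consider the gated neuron $\varphi=\ell^{d-1}\mu$, where $\ell,\mu$ lie in the space $E$ of linear forms in $n\ge3$ inputs, and $d\ge4$. Abo and Vannieuwenhoven [14, Theorem 1.1] proved that, for these degrees, $h$ copies have rank $\min\{h(2n-1),\binom{n+d-1}{d}\}$. Hence

$$H=\Big\lfloor \tbinom{n+d-1}{d}\big/(2n-1)\Big\rfloor\ge3 .$$

The space $T=\ell^{d-2}(\ell E+\mu E)$ determines, and is determined by, the line $\mathbb R\ell$ and the plane $\langle\ell,\mu\rangle$. So $K=\langle\ell^d,\varphi\rangle$ a.e. The Gauss map is degenerate, and the criteria of [5–7] do not apply. Nevertheless, $\varphi$ is indecomposable.

To see this, suppose otherwise and use the notation of Lemma 4. Put $\psi=z_1-e_1=e_2-z_2$. Changing $b$ changes $\psi$ within $T_1(a)$, and changing $a$ changes it within $T_2(b)$. Around a generic rectangle the four increments sum to zero. They lie in independent spaces, since $H\ge2$. Hence $\psi$ is constant, and $de_1=dz_1$ is a projection of $T$.

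Write $e_1=\alpha\ell^d+\beta\varphi$ and take $\lambda\in E\setminus\langle\ell,\mu\rangle$. The map $de_1$ preserves $K$. On the classes of $\ell^{d-1}\lambda$ and $(d-1)\ell^{d-2}\mu\lambda$ in $T/K$, it acts by

$$\begin{pmatrix}\beta&d\cdot\alpha\\0&\beta\end{pmatrix}.$$

Idempotence gives $\alpha=0$ and $\beta\in\{0,1\}$. Then $e_1$ or $e_2$ vanishes, a contradiction.

By Corollary 1, sums of $h$ gated neurons are generically globally identifiable for $2\le h\le H-2$, and not for $h>H$.

## 4. Identifiability criterion for stochastic models

Under regularity assumptions, the *Fisher information matrix* (*FIM*) decides local identifiability [15]. Ran and Hu [1, Theorem 4] use the Jacobian of a regular summary for a global conclusion. However, the summary in their Example 4 is unchanged when its two parameters are exchanged, although its Jacobian has full rank wherever they differ. For mixtures, Theorem 1 controls such discrete ambiguities.

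Let $p_i(x,\theta_i)$, $1\le i\le h$, be families of probability densities on a common open subset of $\mathbb R^n$ or a common countable set. Assume that they are continuous in $x$ and analytic in $\theta_i\in\Theta_i$.

**Corollary 2.** *Suppose that:*

*(i) for each pair $a<b$, the $h+2$ densities $p_1,\dots,p_h,p_a,p_b$ and all their first parameter derivatives are linearly independent at some choice of the $h+2$ parameters;*

*(ii) each submodel $(w_i,\theta_i)\mapsto w_ip_i(\cdot,\theta_i)$, $w_i>0$, is indecomposable.*

*Then, for a.e. probability vector $w$ and a.e. $\theta$, the mixture $\sum_iw_ip_i$ determines its weights and component densities up to order, among mixtures of these families with positive weights.*

**Proof.** The submodels are scalable, and (i) gives $(R_2)$. Theorem 1(b) applies with unnormalized weights. The exceptional set is invariant under a common rescaling of the weights, so it is also null on the simplex. Finally, $wp=w'p'$ implies $w=w'$ by integration. □

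When the FIM exists and derivatives pass under the integral, (i) says that each enlarged mixture has a nonsingular FIM at one point. By Lemma 4, (ii) holds if, for a.e. $\theta_i$, no direction $u\ne0$ satisfies $\partial_u\partial_vp_i\in\operatorname{span}(p_i,\partial p_i)$ for all $v$.

## 5. Number of spare submodels

Massarenti and Mella [7, Theorem 1.5] state the following. An irreducible nondegenerate variety $X\subset\mathbb P^N$ of dimension $s$ is $h$-identifiable if $(h+1)s+h\le N$, its Gauss map is nondegenerate, and it is not $(h+1)$-defective. In our terms, the hypotheses are $(R_1)$ and $\dim K=1$ for the cone over $X$. We first establish what $(R_1)$ does imply, and then give a counterexample to this statement.

**Definition 4.** A *flat* of $f_i$ at $\theta_i$ is a linear subspace $F\subseteq V$ such that $f_i$ maps some submanifold through $\theta_i$ diffeomorphically onto an open subset of $F$.

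**Theorem 2.** *Suppose that the submodels are scalable and $(R_1)$ holds. For a.e. $\theta$ and every $\theta'\sim\theta$, there are flats $K_i$ of $f_i$ at $\theta_i$, flats $K_j'$ of $f_j$ at $\theta_j'$, and vectors $z_{ij}\in K_i\cap K_j'$ such that*

$$f_i(\theta_i)=\sum_jz_{ij},\qquad f_j(\theta_j')=\sum_iz_{ij}.$$

*In particular, the machine is generically globally identifiable if no submodel has a flat of dimension greater than one, outside a null set of its parameters.*

Linear contact loci occur in [5] under stronger hypotheses. The device of intersecting two spans of tangent spaces appears in [6].

**Proof.** Take a double representation with $g=f$. Identify $\mathbb R^r$ with $T(t)$ through $dS$. Work on the open set of full measure where the Gauss kernel $K$ of $S$ has minimal dimension. There it is an analytic subbundle.

Mixed derivatives between different blocks vanish in either coordinate system. Hence

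$$K=\bigoplus_iK_i=\bigoplus_jK_j',\qquad K_i=K\cap\operatorname{im}P_i,\quad K_j'=K\cap\operatorname{im}Q_j.$$

By scalability, $X_i$ is a section of $T_i$. Its derivatives lie in $T$, so $X_i\in K_i$. Likewise $Y_j\in K_j'$.

(1) *These subspaces are flats.* Let $k,k'$ be vector fields in $K_i$. Let $\tilde t$ differ from $t$ only in a block $b\ne i$. By (6),

$$d^2X_i(t_i)\big(k(t),k'(\tilde t)\big)\in T(t)\cap T(\tilde t).$$

For generic $(t,\tilde t)$, condition $(R_1)$ makes this intersection equal to $\bigoplus_{c\ne b}T_c(t_c)$. By continuity, membership in the latter space also holds at $\tilde t=t$. Intersecting over all $b\ne i$ gives $d^2X_i(k,k')\in T_i$. Viewing $k'$ as $V$-valued, we obtain $\partial_kk'\in T_i$.

For every vector field $w$,

$$\partial_w\partial_kk'=\partial_k\partial_wk'+\partial_{[w,k]}k'\in T .$$

Therefore $\partial_kk'\in K\cap T_i=K_i$. So $K_i$ is integrable and is a constant subspace of $V$ along each of its leaves. Since $X_i\in K_i$, it is a flat. The same argument applies to $K_j'$.

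(2) *The projections commute on $K$.* Choose a base point at which Lemma 3 applies to every one-element set $I$. Almost every point qualifies. Let $\Lambda$ be persistent, let $u$ satisfy (4), and let $k$ be a vector field in $K$.

Then $\partial_k(dS\,u)=dS\,\tilde u$ for an analytic field $\tilde u$. Since $u(0)=0$, we have $\tilde u(0)=\Lambda k(0)$. Differentiating (4) gives

$$dS\,\tilde u\in T(0)\otimes\mathbb C+O(|t|^{d-1}).$$

For large $d$, Lemma 3 yields $P_a\tilde u(0)=0$ for every $a$. Thus $\Lambda$ vanishes on $K(0)$, and Lemma 2 applies with $W=K(0)$.

(3) *Conclusion.* The vector $S$ lies in $K$. By step (2), the vectors $z_{ij}=P_iQ_jS$ lie in $K_i\cap K_j'$. Their sums are $P_iS=X_i$ and $Q_jS=Y_j$.

If all these flats are one-dimensional, $z_{ij}\ne0$ forces $X_i$ and $Y_j$ to be proportional. Each of the two lists is linearly independent. Hence every row and every column of $(z_{ij})$ has exactly one nonzero entry, and the lists agree up to order. □

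**Example 3.** In Example 1, suppose that the scalar neuron $c\,\sigma(\cdot,w)$ has no flat of dimension greater than one a.e. This holds for $\sigma=(w\cdot x)^d$ on $\mathbb R^n$, with $d\ge2$.

A linear space of tensors of rank at most one has a fixed left factor or a fixed right factor. So the flats of the vector neuron lie in $\mathbb R^m\otimes\sigma(\cdot,w)$ a.e. Then $z_{ij}\ne0$ forces $\sigma(\cdot,w_i)$ and $\sigma(\cdot,w_j')$ to be proportional. Within each list these functions are pairwise nonproportional, because the tangent spaces are independent. Step (3) again gives a permutation, and one spare neuron suffices.

**Theorem 3.** *(a) There is a scalable, indecomposable polynomial submodel of capacity $3$ whose two-copy machine is not generically globally identifiable. Its complex projective image has as closure an irreducible nondegenerate fourfold $X\subset\mathbb P^{14}$. This variety has nondegenerate Gauss map, is not $3$-defective, and is not $2$-identifiable.*

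*(b) For every $h\ge2$, there is a sum of $h$ copies of one analytic submodel that satisfies $(R_1)$ and violates the conclusion of Theorem 1(a) with $g=f$.*

**Proof.** (a) Put $\gamma(t)=(1,t,\dots,t^5)$ and $C(t)=(1,t,t^2)$. Define

$$\varphi(\alpha,q,\beta,t,u)=\big(\alpha\gamma(q^2),\ \beta\gamma(t),\ uC(t)+\alpha q\,C'(t)\big)\in\mathbb R^6\oplus\mathbb R^6\oplus\mathbb R^3. \tag{7}$$

It is linear in $(\alpha,\beta,u)$, and hence scalable. The following computations hold over both $\mathbb R$ and $\mathbb C$.

*Rank.* The vectors $\gamma,\gamma'$ at three distinct points form a basis, by Hermite interpolation. Consider a kernel vector of the PDM of three generic copies. The first block forces its $\alpha_i$ and $q_i$ components to vanish. The second does the same for $\beta_i$ and $t_i$. The third then does so for $u_i$, since the $C(t_i)$ are independent. So three copies have rank $15$. Thus $H=3$, $\dim X=4$, and the third secant variety of $X$ is $\mathbb P^{14}$.

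*Gauss map.* A generic tangent space is spanned by

$$(0,0,C),\qquad (0,\gamma(t),0),\qquad (0,\beta\gamma'(t),uC'+\alpha qC''),$$
$$(\gamma(q^2),0,qC'),\qquad (2q\gamma'(q^2),0,C').$$

Its intersection with the third block is the line through $C(t)$, which determines $t$. Its projection to the first block determines $q^2$. The vectors with first two blocks $(\gamma(q^2),0)$ have third block $qC'$ modulo $C$, which determines $q$. Those with first two blocks $(0,\gamma'(t))$ determine $u/\beta$ and $\alpha/\beta$, because $C,C',C''$ are independent.

So the tangent space determines $\varphi$ up to scale. The Gauss map of $X$ is nondegenerate, and $\varphi$ is indecomposable by Lemma 4.

*A second representation.* The trapezoid rule for quadratics gives

$$C'(t_1)+C'(t_2)=2\,\frac{C(t_1)-C(t_2)}{t_1-t_2}.$$

Put $\delta=2(\alpha_1q_1+\alpha_2q_2)/(t_1-t_2)$. It follows that

$$\begin{aligned}&\varphi(\alpha_1,q_1,\beta_1,t_1,u_1)+\varphi(\alpha_2,q_2,\beta_2,t_2,u_2)\\&\quad=\varphi(\alpha_2,-q_2,\beta_1,t_1,u_1+\delta)+\varphi(\alpha_1,-q_1,\beta_2,t_2,u_2-\delta).\end{aligned} \tag{8}$$

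The first new summand has the first block of one old summand and the second block of the other. Generically it therefore lies outside their span. So a general point of the secant variety lies on two distinct secant lines.

(b) Now put $C(t)=(1,t,\dots,t^h)$ and $a(t)=(0,\dots,0,1,ht)\in\mathbb R^{h+1}$. Define

$$\varphi(\vartheta,u)=\big(tC(t),\ uC(t)+\vartheta a(t)\big),\qquad t=\sin\vartheta .$$

By Vandermonde's determinant in each block, up to $h+1$ copies have full column rank whenever the $t_i$ are distinct and $\cos\vartheta_i\ne0$. So $(R_1)$ holds.

Let $\Delta_i=\prod_{j\ne i}(t_i-t_j)$, with indices from $1$ to $h$. The divided difference $\sum_it_i^k/\Delta_i$ equals $0$ for $k<h-1$, equals $1$ for $k=h-1$, and equals $\sum_it_i$ for $k=h$. Hence

$$\sum_ia(t_i)=h\sum_iC(t_i)/\Delta_i .$$

Consequently $\eta_i(\theta)=(\vartheta_i+2\pi,\ u_i-2\pi h/\Delta_i)$ defines a parameter equivalent to $\theta$. The machine is an immersion there, so this is the only local solution branch through that point.

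One coordinate of $\varphi(\eta_1(\theta))$ is $u_1-2\pi h/\Delta_1$. Its mixed derivative in $\vartheta_1,\vartheta_2$ is nonzero a.e. This contradicts (2). □

In part (a) we have $s=4$, $h=2$ and $(h+1)s+h=14=N$. All hypotheses of [7, Theorem 1.5] hold, and its conclusion fails.

## 6. Conclusion

For sums of analytic submodels, a rank test with two spare submodels reduces generic global identifiability to regroupings and offsets of the individual submodels. The number two is optimal for every $h\ge2$. For copies of one scalable indecomposable submodel, the equivalence between rank and global identifiability proposed in [1] holds, in the sense of Definition 1, except possibly at $h=H-1$ and $h=H$. Theorem 3 shows that the first exception occurs. Theorem 2 removes it when no plane passes through a generic point.

Two questions remain open:

1. The algebraic counterexample has $h=2$, and the examples for larger $h$ are not scalable. We do not know whether one spare suffices for $h\ge3$ copies of a scalable indecomposable submodel.
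2. The proof of Lemma 2 uses commutativity of the coupling. It does not cover submodels coupled by composition.
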